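# Approximating Unions of Rectangles: Fooling Constant-Width Ordered Branching Programs with $o(\log^2 n)$ Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudorandom sets for combinatorial rectangles are studied partly as a step toward fooling space-bounded computation. We take a further step for bounded width. For every constant $w$ and every $\epsilon\ge 1/\mathrm{polylog}(n)$, we construct an explicit generator with seed length $O(\log^2 n/\log\log n)$. It fools, with error $\epsilon$, all width-$w$ read-once branching programs that read $n$ bits in the standard order. To our knowledge, this is the first asymptotic improvement on Nisan's $O(\log^2 n)$ bound for any constant width $w\ge4$. The error is relative: an acceptance probability $p$ is preserved to within $\epsilon(p+1/n)$. The seed length remains $o(\log^2 n)$ whenever $w$ and $\log(1/\epsilon)$ are both $(\log n)^{o(1)}$.

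**Key words and phrases.** Rectangles, branching programs, derandomization, pseudorandom generators, hitting sets, relative approximations, explicit constructions.

## 1 Introduction

Auer, Long and Srinivasan [3] study small sample spaces that approximate the volume of every combinatorial rectangle $S_1\times\cdots\times S_k\subseteq[m]^k$. One of their reasons is that this problem arises in derandomizing logarithmic space. The tests of interest there are ordered read-once branching programs, which scan their input from left to right while keeping one of $w$ states. Fixing the sequence of states shows that a program with $k$ steps accepts a disjoint union of at most $w^k$ rectangles.

The hypothesis of Theorem 18 of [3] asks, in particular, for $\epsilon$-approximations of $k$-dimensional rectangles that use $O(k+\log m+\log(1/\epsilon))$ random bits. Such sets would have a strong consequence. The generators of Nisan [18] and of Impagliazzo, Nisan and Wigderson [14] merge two blocks of input at a time, and pay $O(\log n)$ bits for each of $\log n$ rounds. With these sets, one could merge $\log n$ blocks for the same price at constant width, so $O(\log n/\log\log n)$ rounds would suffice.

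The hypothesis remains open. The construction of Gopalan and Yehudayoff [10] loses a factor $\log\log(m/\epsilon)$, which is exactly the factor one hoped to save. We prove the consequence unconditionally, for inverse-polylogarithmic error. To do so we merge many more blocks in each round, and ask each round only for a relative approximation.

**(a) Pseudorandom sets for bounded-width programs.** Let $2\le w\le n$ and $1/n\le\epsilon\le1/2$. Our main result, Theorem 10, is a generator of $n$ bits with seed length

$$O\left(\frac{\log^2 n}{\log\log n}\cdot\log\left(w+\frac{\log(1/\epsilon)}{\log\log n}\right)\right).$$

It changes the acceptance probability $p$ of any ordered width-$w$ program by at most $\epsilon(p+1/n)$. It is indexible in the sense of [3]: each output bit can be computed in time $\mathrm{polylog}(n)$.

Seed length $\tilde O(\log n)$ at constant error is known for width at most 3, by work of Meka, Reingold and Tal [16]. For larger constant widths it is known when the program is regular [4, 5], a permutation program [15], or monotone [7]. Other improvements on [18] apply when the width is superpolynomial in the length [19, 2]. For unrestricted ordered programs of width 4, we know of no earlier explicit generator, or even hitting set, with seed length $o(\log^2 n)$. The survey [12] discusses this problem.

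Our bound gives no improvement for polynomial width or for additive error $1/\mathrm{poly}(n)$. It does not cover programs that read their input in an unknown order.

**(b) Relative approximations for short programs.** Let $L=\Theta(\log n)$ and suppose the width is at most $L^{1/40}$. Given the shared string described in (c), Theorem 6 merges $2^{\Theta(\log^2L)}$ blocks for $O(L\log L)$ extra bits. The method of [14] would pay $\Theta(L\log^2L)$. Each transition probability $p$ is preserved to within $\gamma p+2^{2-L}$, where $\gamma$ is any fixed inverse power of $L$.

We arrange the blocks at the leaves of a tree of degree $L^{\Omega(1)}$. Every node receives a short label, which is expanded by a generator of modest accuracy, and the expansions are added modulo 2. A likely transition across a node is reproduced by that node's label. An unlikely transition is passed down to the node's children. Except with probability about $2^{-L}$, a computation involves few nodes in this way. The labels at each depth therefore need to fool only tests with few nontrivial dimensions. This is the main new argument of the paper. Hoza and Zuckerman [13] earlier built hitting sets by cutting an unlikely computation into likely pieces. A hitting set can enumerate the cuts, whereas we must handle all cuts at once and bound probabilities from both sides.

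**(c) Tests with few nontrivial dimensions.** Theorem 4 treats programs with about $L^{1+1/40}$ nontrivial steps and width at most $L^{1/40}$. These include the rectangles $\mathcal R^n_{m,k}$ of [3] with corresponding parameters. Over alphabets of size $\mathrm{poly}(L)$, we obtain error $2^{-10L}$ from $O(L)$ seed bits, given one shared random string of $O(L^{3/2})$ bits. With high probability that string works for all such tests, so the whole construction pays for it only once. We use alphabet reduction in the manner of [9, 8]. Reusing the long seed of a sampler goes back to [19, 2].

**(d) Stability under relative errors.** The errors in (b) are far larger than $1/n$, so they cannot be summed over the blocks. At constant width, however, a program can amplify a relative error only by a polylogarithmic factor. This is the coin theorem of Brody and Verbin [5] and Steinberger [20]; see also [6]. We need a version that scales with the acceptance probability. We prove it in the appendix by their method of reducing the width through collisions.

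## 2 Definitions

Logarithms are to base 2, and $[n]=\{1,\ldots,n\}$. For a matrix $M$, let $\|M\|$ be the largest $\ell_1$-norm of a row.

A *program* of width $w$ and length $n$ on $s$-bit symbols is a sequence $B=(B_1,\ldots,B_n)$. Each $B_i$ maps $\{0,1\}^s$ to $w\times w$ zero-one matrices with exactly one 1 in each row. In a *partial program*, rows may also be zero. For an interval $v\subseteq[n]$, put

$$B_v(z)=\prod_{i\in v}B_i(z_i),\qquad M_v=\mathbf E\,B_v(z),$$

where the product is in increasing order and $z$ is uniform. We omit the subscript when $v=[n]$. Given a start state $a$ and a set of accepting states, $B$ accepts $z$ if $B(z)(a,b)=1$ for some accepting $b$.

A *generator* $G$ is a function of a uniformly random seed. It *$(\gamma,\eta)$-fools* $B$ if

$$|\mathbf E\,B(G)(a,b)-M(a,b)|\le\gamma M(a,b)+\eta\qquad\text{for all }a,b\in[w].$$

When $\gamma=0$, we say that it *$\eta$-fools* $B$. It is *indexible* if any output symbol can be computed in time polynomial in $s$, $\log n$ and the seed length.

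A partial program is *$k$-sparse* if all but at most $k$ of its steps are constantly the identity. The $k$-sparse partial programs of width 1 are exactly the rectangles with at most $k$ nontrivial dimensions.

We use three known constructions. A distribution on bit strings is $\eta$-biased if every nontrivial $\pm1$-valued parity has expectation at most $\eta$ in absolute value.

**Lemma 1 ([17, 1])** There is an indexible $\eta$-biased generator of $N$ bits with seed length $O(\log(N/\eta))$. Any $r$ of its output bits are within $\ell_1$-distance $2^{r/2}\eta$ of uniform.

**Lemma 2 ([14])** There is an indexible generator with seed length $s+O(\log n\cdot\log(snw/\delta))$ that $\delta$-fools all programs of width $w$ and length $n$ on $s$-bit symbols.

**Lemma 3 (Samplers [21, 11])** For all $m$ and $0<\delta,\eta<1/2$, there is a map $\mathrm{Samp}:\{0,1\}^r\times\{0,1\}^\lambda\to\{0,1\}^m$, with $r=O(m+\log(1/\eta))$ and $\lambda=O(\log(r/\delta))$, such that every $f:\{0,1\}^m\to\{0,1\}$ satisfies

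$$\Pr_x\big(|\mathbf E_y f(\mathrm{Samp}(x,y))-\mathbf Ef|>\delta\big)\le\eta.$$

The map is computable in time $\mathrm{poly}(r,\log(1/\delta))$.

We call $\delta$ the accuracy of the sampler and $\eta$ its failure probability.

In Sections 3 and 4, $L$ is an integer larger than a suitable absolute constant, and

$$A=\lfloor L^{1/40}\rfloor,\qquad h=\lceil\log L\rceil,\qquad K=A^h,\qquad T=LA. \tag{1}$$

Programs in those sections have length $K$ and width $w\le A$. Note that $\log K=\Theta(\log^2L)$.

## 3 Pseudorandom sets for sparse programs

The goal of this section is the following construction.

**Theorem 4** There are generators $S^\omega_\lambda$, indexed by integers $1\le\lambda\le L^2$ and by strings $\omega$ of length $O(L^{3/2})$, with these properties.

- $S^\omega_\lambda$ outputs $K$ symbols of $\lambda$ bits from a seed of length $O(\lambda+L\log(2+\lambda/\log L))$.
- Any output symbol can be computed from $\omega$ and the seed in time $\mathrm{poly}(L)$.
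- For all but a $2^{-L}$ fraction of the strings $\omega$, every $S^\omega_\lambda$ $2^{-10L}$-fools every $T$-sparse partial program on $\lambda$-bit symbols.

We call $\omega$ *good* if it has the last property. Put $b_0=\lceil16\log A\rceil$.

### 3.1 Reducing the alphabet

**Lemma 5** Let $b\ge b_0$. Using $O(L+b)$ random bits, one can choose maps $\tau_1,\ldots,\tau_K:\{0,1\}^b\to\{0,1\}^{2b}$, each computable in time $\mathrm{poly}(L,b)$, with the following property. If $z_1,\ldots,z_K$ are independent uniform $b$-bit strings, independent of the maps, then $(\tau_1(z_1),\ldots,\tau_K(z_K))$ $2^{1-11L}$-fools every $T$-sparse partial program.

**Proof:** Regard $\{0,1\}^b$ as a subset of the field with $2^{2b}$ elements, and let $\tau_i(z)=\alpha_iz+\beta_i$. Put $k=\lceil44L/b\rceil\le T$. Take the $4bK$ bits of the coefficients from Lemma 1, with bias $2^{-4bk}$. This uses $O(L+b)$ bits. Any $k$ coefficient pairs are within $\ell_1$-distance $2^{-2bk}$ of uniform.

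Let $\hat M_i=\mathbf E_zB_i(\tau_i(z))$ and $\Delta_i=\hat M_i-M_i$. Then $\|M_i\|,\|\hat M_i\|\le1$ and $\|\Delta_i\|\le2$. If $(\alpha_i,\beta_i)$ is uniform, the values of $\tau_i$ are uniform and pairwise independent. In that case

$$\mathbf E\Delta_i=0,\qquad \mathbf E\|\Delta_i\|\le w^22^{-b/2}. \tag{2}$$

Expand $\prod_i(M_i+\Delta_i)$ from left to right, and stop expanding a term once it contains $k$ factors $\Delta_i$. This gives

$$\prod_i\hat M_i=M+\sum_{0<|J|<k}P_J+\sum_{|J|=k}Q_J,$$

where $J$ ranges over sets of nontrivial steps. The product $P_J$ has $\Delta_i$ at the positions in $J$ and $M_i$ elsewhere. The product $Q_J$ is the same, except that it has $\hat M_i$ after the last position of $J$. In particular, $\|Q_J\|\le\prod_{i\in J}\|\Delta_i\|$.

There are at most $(eT/k)^k$ sets $J$. Since $b\ge b_0$ and $L$ is large,

$$\frac{eT}{k}\,w^2\le A^3b\le2^{b/4}. \tag{3}$$

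Suppose first that the coefficients are uniform. By (2), each $P_J$ has mean zero. By (2) and (3), the expectations of $\prod_{i\in J}\|\Delta_i\|$ over all $J$ with $|J|=k$ sum to at most $2^{-bk/4}$.

Each of the quantities just averaged depends on at most $k$ coefficient pairs and has norm at most $2^k$. Passing to the actual distribution therefore adds at most $2^{bk/4}\,2^k\,2^{-2bk}\le2^{-bk/4}$. Hence

$$\Big\|\mathbf E\prod_i\hat M_i-M\Big\|\le2^{1-bk/4}\le2^{1-11L}.\qquad\square$$

### 3.2 The shared string

**Proof of Theorem 4:** First take $\lambda=b_0$. A $T$-sparse program then reads at most $Tb_0$ bits. By Lemma 1, some generator $g$ with seed length $O(Tb_0)$ $2^{-11L}$-fools all these programs.

The alphabet has at most $2A^{16}$ symbols. The number of choices of a $T$-sparse partial program together with a matrix entry is therefore at most

$$N=(K+1)^T\,(w+1)^{2A^{16}wT}\,w^2=2^{O(LA^{19})}=2^{O(L^{3/2})}.$$

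Apply Lemma 3 to the seeds of $g$, with accuracy $2^{-11L}$ and failure probability $2^{-L}/N$. Define

$$S^\omega_{b_0}(y)=g(\mathrm{Samp}(\omega,y)).$$

Then $|\omega|=O(L^{3/2})$ and $|y|=O(L)$. By the union bound, for all but a $2^{-L}$ fraction of $\omega$, this generator $2^{1-11L}$-fools every $T$-sparse partial program. Fix such an $\omega$.

For general $\lambda$, let $j\ge0$ be least with $2^jb_0\ge\lambda$. Pass the output of $S^\omega_{b_0}$ through independent families of maps from Lemma 5, for $b=b_0,2b_0,\ldots,2^{j-1}b_0$. Then truncate each symbol to $\lambda$ bits.

Composing each step of a $T$-sparse program with a fixed map leaves it $T$-sparse. The errors thus add up to at most $(j+1)2^{1-11L}\le2^{-10L}$. The seed length is $O((j+1)L+\lambda)$, as required. □

## 4 Relative approximations for short programs

We now remove the assumption of sparsity, at the price of a relative error.

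**Theorem 6** Let $1\le q\le\sqrt L$, $\gamma=L^{-q}$ and $1\le\ell\le2^L$. There is a generator $\Gamma^\omega_\ell$ of $K$ symbols of $\ell$ bits, with seed length

$$\ell+O(L\log L\cdot\log(2q)),$$

that $(\gamma,2^{2-L})$-fools every program of length $K$ and width $w\le A$ whenever $\omega$ is good. Any output symbol can be computed from $\omega$ and the seed in time $\mathrm{poly}(\ell,L)$.

Fix a good $\omega$ for the rest of the section. Let $\sigma=O(L)$ be the seed length in Lemma 1 for $2^L$ bits and bias $2^{-2L}$. We first construct a generator $Z$ for $\sigma$-bit symbols.

### 4.1 The construction

Form the complete $A$-ary tree with leaves $1,\ldots,K$, and identify each node with the interval of leaves below it. The root has depth 0 and the leaves have depth $h$. Let $\nu(d)$ be the largest $i$ such that $2^i$ divides $d$. For $1\le d<h$, define

$$\theta_d=A^{-12\cdot4^{\nu(d)}},\qquad\delta_d=\frac{\gamma\,\theta_d}{2T}, \tag{4}$$

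and set $\theta_h=\delta_h=0$.

For $1\le d<h$, let $g_d$ be the generator of Lemma 2 for $A^{h-d}$ symbols of $\sigma$ bits, with width $w$ and error $\delta_d/2$. We have $\log(1/\delta_d)=O((4^{\nu(d)}+q)\log L)$ and $4^{\nu(d)}\le h^2$. Thus $g_d$ has seed length $O(L)$.

Let $\mathrm{Samp}_d$ be a sampler for the seeds of $g_d$, with accuracy $\delta_d/2$ and failure probability $2^{-10L}/(Kw^2)$. Its first argument has $O(L)$ bits. Its second has

$$\lambda_d=O\big((4^{\nu(d)}+q)\log L\big)$$

bits. Put $\lambda_h=\sigma$. The generator uses independent randomness at each depth and proceeds as follows.

1. For $d=1,\ldots,h$, give the nodes $v$ of depth $d$ *labels* $y_v$, using the first $A^d$ output symbols of $S^\omega_{\lambda_d}$ from left to right.
2. For $1\le d<h$, choose $x_d$ uniformly. Let $Z^{(d)}$ be the string whose restriction to each node $v$ of depth $d$ is $g_d(\mathrm{Samp}_d(x_d,y_v))$.
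3. Let $Z^{(h)}$ be the string of leaf labels.
4. Output $Z=Z^{(1)}\oplus\cdots\oplus Z^{(h)}$.

By Theorem 4, a depth $d<h$ uses $O(L(\nu(d)+\log(2q)))$ bits, and depth $h$ uses $O(L\log L)$ bits. Since $\sum_{d<h}\nu(d)\le h$, the seed length of $Z$ is $O(L\log L\cdot\log(2q))$.

### 4.2 Analysis of the construction

Fix a program $B$ on $\sigma$-bit symbols. Put

$$t=\lceil L/\log A\rceil,\qquad\zeta=2^{-10L}.$$

Then $2^L\le A^t\le2^{2L}$ and $(t+1)A\le T$. Consequently,

$$A^{4t}\cdot3h\zeta\le2^{-L-1}. \tag{5}$$

A *shape* is a set of non-root nodes that contains every non-root ancestor of each of its members. To specify a shape with $j$ nodes, list for the root and for each member, in breadth-first order, which children belong to the shape. The number of shapes with $j$ nodes is therefore at most

$$\binom{A(j+1)}{j}\le A^{2j}. \tag{6}$$

A *run* $\rho$ consists of a nonempty sequence of consecutive siblings, an entry state $a$, an exit state $b$, and a set $F_v\subseteq[w]^2$ of allowed transitions for each of its nodes $v$. An input *passes* $\rho$ if the program, started in $a$ at the beginning of the run, makes an allowed transition across each node and finishes in $b$. This event depends only on the symbols inside the run. Under the uniform distribution its probability is

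$$p_\rho=\Big(\prod_{v\in\rho}M_v|_{F_v}\Big)(a,b),$$

where $M_v|_{F_v}$ is $M_v$ with the entries outside $F_v$ set to zero.

If $\rho$ has depth $d$, define $p_\rho^+$ by replacing each allowed entry $\mu$ in this formula by $\mu+\delta_d$. Define $p_\rho^-$ by replacing it by $\max\{0,\mu-\delta_d\}$.

**Lemma 7** Let $\mathcal T$ be a shape with at most $t$ nodes. Consider a collection of runs that cover disjoint intervals, each consisting of children of the root or of a node of $\mathcal T$. Then

$$\prod_\rho p^-_\rho-3h\zeta\ \le\ \Pr(Z\text{ passes all the runs})\ \le\ \prod_\rho p^+_\rho+3h\zeta.$$

**Proof:** Let $E_d$ be the event that $Z$ passes all the runs of depth at least $d$, so that $E_{d+1}$ is certain when $d=h$. Let $P_d^-$ be the product of the $p_\rho^-$ over the runs of depth exactly $d$. Let $P_d^+$ be the minimum of 1 and the corresponding product of the $p_\rho^+$. Both numbers are at most 1, so it suffices to prove that

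$$P_d^-\Pr(E_{d+1})-3\zeta\ \le\ \Pr(E_d)\ \le\ P_d^+\Pr(E_{d+1})+3\zeta. \tag{7}$$

Fix the randomness at every depth other than $d$. Those depths add a fixed string to the input on each node $v$ of depth $d$. Adding a fixed string turns $B_v$ into another program with the same mean $M_v$.

Let $\tilde M_v$ be the mean of $B_v(Z)$ when $x_d$ is fixed and $y_v$ is uniform. Suppose $d<h$. By the choice of $g_d$ and $\mathrm{Samp}_d$, except with probability $\zeta$ over $x_d$,

$$|\tilde M_v(a,b)-M_v(a,b)|\le\delta_d\quad\text{for all }a,b\text{ and all }v\text{ of depth }d. \tag{8}$$

Fix $x_d$ for which (8) holds. If $d=h$, there is no $x_d$, and $\tilde M_v=M_v$ exactly.

The events $E_d$ and $E_{d+1}$ now depend only on the labels of depth $d$. Every run of greater depth lies inside a node of $\mathcal T$ of depth $d$. Hence $E_{d+1}$ is a conjunction of conditions, each on the label of a single such node. By disjointness, none of the nodes involved belongs to a run of depth $d$. If the labels were independent and uniform, we would therefore have

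$$\Pr(E_d)=P\cdot\Pr(E_{d+1}), \tag{9}$$

where $P$ is the product of the passing probabilities of the runs of depth $d$. By (8), $P_d^-\le P\le P_d^+$.

Each of the two events involves at most $(t+1)A\le T$ labels. Moreover, its indicator is an entry of a width-$w$ partial program in those labels. This program checks the runs and the single-label conditions from left to right, resetting its state after each successful check. By Theorem 4, replacing uniform labels by the actual labels changes each of the two probabilities in (9) by at most $\zeta$.

This proves (7), with $2\zeta$ in place of $3\zeta$, under our conditioning. The exceptional values of $x_d$ contribute at most another $\zeta$. Averaging over the other depths completes the proof. □

The thresholds (4) are chosen so that most depths are cheap, while a large shape still contains disjoint nodes whose thresholds have a very small product. Give a node of depth $d$ the *weight* $4^{\nu(d)}$.

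**Lemma 8** Every shape with $t$ nodes contains pairwise disjoint nodes of total weight at least $t/2$.

**Proof:** Let $N_i$ be the number of nodes in the shape whose depth is divisible by $2^i$. Let $R_i$ be the set of its nodes that have a depth $d$ with $\nu(d)=i$ and have no descendant in the shape at depth $d+2^i$.

Two distinct depths with $\nu=i$ differ by at least $2^{i+1}$. Since the shape is closed under ancestors, no node of $R_i$ lies below another. Thus the nodes of $R_i$ are pairwise disjoint.

Each remaining node with $\nu(d)=i$ has a descendant in the shape at depth $d+2^i$, and this depth is divisible by $2^{i+1}$. Distinct nodes give distinct descendants. Hence $N_i\le2N_{i+1}+|R_i|$. Since $N_i=0$ for large $i$,

$$t=N_0\le\sum_{i\ge0}2^i|R_i|\le2\max_i4^i|R_i|.$$

So some $R_i$ has weight at least $t/2$. □

**Lemma 9** The generator $Z$ $(\gamma,2^{1-L})$-fools $B$.

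**Proof:** Call a transition $(a,b)$ across a node $v$ of depth $d\ge1$ *rare* if $M_v(a,b)<\theta_d$, and *common* otherwise. Every transition across a leaf is common.

Fix a start state $a^*$ and a final state $b^*$. For an input $z$, let $\mathcal T(z)$ consist of the non-root nodes $v$ such that the computation from $a^*$ makes a rare transition across $v$ and across every non-root ancestor of $v$. This is a shape, and it contains no leaves. We split the inputs according to its size.

*Large shapes.* If $|\mathcal T(z)|\ge t$, then $\mathcal T(z)$ contains a shape with exactly $t$ nodes. For each leafless shape of that size, fix a set of nodes as in Lemma 8. By (6) and $w\le A$, there are at most $A^{4t}$ ways to choose such a shape and a rare transition across each of its fixed nodes.

For one such choice, regard each fixed node as a run by itself, with the chosen entry and exit states. A run of depth $d$ then has $p^+_\rho\le2\theta_d$. By (4) and Lemma 8,

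$$\prod_\rho p_\rho\le\prod_\rho p_\rho^+\le2^tA^{-6t}\le A^{-5t}.$$

A uniform input therefore has a large shape with probability at most $A^{-t}\le2^{-L}$. By Lemma 7 and (5),

$$\Pr(|\mathcal T(Z)|\ge t)\le2^{-L}+2^{-L-1}. \tag{10}$$

*Small shapes.* A *configuration* consists of a leafless shape $\mathcal T$ with fewer than $t$ nodes, together with a state for each time at which the root or a node of $\mathcal T$ begins or ends. We require these states to give the transition $(a^*,b^*)$ across the root, and a rare transition across each node of $\mathcal T$. By (6), there are at most $\sum_{j<t}A^{2j}w^{2j}\le A^{4t}$ configurations.

Say that $z$ *follows* the configuration if $\mathcal T(z)=\mathcal T$ and the computation visits the specified states. Every input that leads from $a^*$ to $b^*$ and has a small shape follows exactly one configuration.

Fix a configuration. For the root and for each node of $\mathcal T$, divide the children outside $\mathcal T$ into maximal consecutive sequences. Make each sequence a run that allows just the common transitions, with entry and exit states given by the configuration. These runs partition $[K]$, and each node of $\mathcal T$ is a union of runs. It follows that an input follows the configuration if and only if it passes all the runs.

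A uniform input does so with probability $\prod_\rho p_\rho$. The runs contain at most $T$ nodes in all. By (4), adding or subtracting $\delta_d$ multiplies a common entry by a factor within $1\pm\gamma/(2T)$. Hence

$$(1-\gamma)\prod_\rho p_\rho\le\prod_\rho p_\rho^-\le\prod_\rho p_\rho^+\le(1+\gamma)\prod_\rho p_\rho.$$

Apply Lemma 7, sum over the configurations, and use (5). The probabilities of reaching $b^*$ with a small shape, under $Z$ and under the uniform distribution, differ by at most $\gamma M(a^*,b^*)+2^{-L-1}$.

The two probabilities of reaching $b^*$ with a large shape both lie between 0 and the right side of (10). Adding the two errors gives $\gamma M(a^*,b^*)+2^{1-L}$. □

**Proof of Theorem 6:** Let $\beta:\{0,1\}^\sigma\to\{0,1\}^\ell$ be a $2^{-2L}$-biased generator from Lemma 1. Choose $x\in\{0,1\}^\ell$ uniformly and independently of $Z$, and put

$$\Gamma^\omega_\ell=(x\oplus\beta(Z_1),\ldots,x\oplus\beta(Z_K)).$$

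The seed length and running time are as claimed.

Let $B$ be a program on $\ell$-bit symbols. For fixed $x$, the steps $y\mapsto B_i(x\oplus\beta(y))$ form a program on $\sigma$-bit symbols. Write $M_i^x$ for the means of its steps, and $M^x=\prod_iM_i^x$.

By Parseval's identity, each entry of $M_i^x-M_i$ has mean square at most $2^{-4L}$ over $x$. Replacing one factor at a time gives

$$\mathbf E_x\|M^x-M\|\le Kw^22^{-2L}\le2^{-L}.$$

Now apply Lemma 9 for each $x$ and average. The error in entry $(a,b)$ is at most

$$\gamma\big(M(a,b)+2^{-L}\big)+2^{1-L}+2^{-L}\le\gamma M(a,b)+2^{2-L}.\qquad\square$$

## 5 Pseudorandom sets for bounded-width programs

We can now state the main theorem in full.

**Theorem 10** Let $n$ be sufficiently large, $2\le w\le n$, $1\le s\le n$ and $1/n\le\epsilon\le1/2$. There is an indexible generator $G$ of $n$ symbols of $s$ bits, with seed length

$$s+O\left(\frac{\log^2 n}{\log\log n}\cdot\log\left(w+\frac{\log(1/\epsilon)}{\log\log n}\right)\right), \tag{11}$$

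that has the following property. If a program of width $w$ and length $n$ accepts a uniform input with probability $p$, then

$$|\Pr(\text{it accepts }G)-p|\le\epsilon\,(p+1/n).$$

### 5.1 Stability under relative errors

The next lemma is our version of the coin theorem. Markov chains may have different transition matrices at different times.

**Lemma 11** There is an absolute constant $C\ge1$ such that the following holds with $V_w=(C\log n)^{2w}$, for all $n\ge2$. Let $Y_0,\ldots,Y_m$ be a Markov chain with $m\le n$, with $Y_0$ fixed, and with at most $w$ states at each time. Let $f$ take values in $[0,1]$, and put $H_i=\mathbf E(f(Y_m)\mid Y_i)$. Then

$$\sum_{i=1}^m\mathbf E|H_i-H_{i-1}|\le V_w\,(H_0+1/n).$$

**Proof:** See Appendix A. □

**Lemma 12** Let $m\le n$ and $\gamma\le1/2$. For $i\in[m]$, let $P_i$ and $P_i'$ be $w\times w$ stochastic matrices satisfying

$$|P_i'(a,b)-P_i(a,b)|\le\gamma P_i(a,b)+\frac{\gamma}{wn^2}\qquad\text{for all }a,b.$$

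Let $p$ and $p'$ be the probabilities that the two chains lead from a given state into a given set of states. Then

$$\left|\ln\frac{p'+1/n}{p+1/n}\right|\le4\gamma V_w.$$

**Proof:** Put $D_i=P_i'-P_i$. For $u\in[0,1]$, consider the chain with matrices $P_i^u=P_i+uD_i$. Entrywise, $P_i\le P_i^u+|D_i|$. The hypothesis and $\gamma\le1/2$ therefore give

$$|D_i(a,b)|\le2\gamma P_i^u(a,b)+\frac{2\gamma}{wn^2}. \tag{12}$$

For this chain, let $p(u)$ be the acceptance probability and $\pi_i$ the distribution at time $i$. Let $f_i(b)$ be the acceptance probability from state $b$ at time $i$. The rows of $D_i$ sum to zero, so

$$\frac{dp}{du}=\sum_i\sum_{a,b}\pi_{i-1}(a)\,D_i(a,b)\,\big(f_i(b)-f_{i-1}(a)\big).$$

By (12) and Lemma 11,

$$\left|\frac{dp}{du}\right|\le2\gamma V_w\big(p(u)+1/n\big)+\frac{2\gamma}{n}\le4\gamma V_w\big(p(u)+1/n\big).$$

Divide by $p(u)+1/n$ and integrate over $u$. □

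### 5.2 The main construction

**Proof of Theorem 10:** If $w$ or $\log(1/\epsilon)$ exceeds $(\log n)^{1/40}$, then (11) allows $s+O(\log^2n)$ bits. In that case Lemma 2, with $\delta=\epsilon/(nw)$, suffices. So assume that both are at most $(\log n)^{1/40}$.

Put $L=\lceil4\log n\rceil$ and take the parameters (1). Then $w\le A$. Let

$$r=\lceil\log n/\log K\rceil=O(\log n/\log^2L).$$

Let $q$ be the least positive integer for which $\gamma=L^{-q}$ satisfies $4r\gamma V_w\le\epsilon/4$. Then

$$q=O\left(w+\frac{\log(1/\epsilon)}{\log\log n}\right).$$

In particular, for large $n$ we have $q\le\sqrt L$ and

$$2^{2-L}\le\gamma/(wn^2). \tag{13}$$

For each $\omega$, we define generators $G_j$ of $K^j$ symbols, with seed lengths $\ell_j$. Let $G_0$ be the identity on $\ell_0=s$ bits. Given $G_j$, put

$$G_{j+1}(y)=\big(G_j(z_1),\ldots,G_j(z_K)\big),\qquad\text{where }(z_1,\ldots,z_K)=\Gamma^\omega_{\ell_j}(y).$$

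The generator $G$ chooses $\omega$ uniformly, runs $G_r$, and keeps the first $n$ symbols.

By Theorem 6, $\ell_{j+1}=\ell_j+O(L\log L\cdot\log(2q))$, so all the $\ell_j$ are below $2^L$. The total seed length is

$$s+O(rL\log L\cdot\log(2q))+O(L^{3/2}),$$

which is (11). One output symbol is found by computing one symbol of each of the $r$ generators $\Gamma^\omega_{\ell_j}$. Thus $G$ is indexible.

To bound the error, pad the given program to length $K^r$ with identity steps, and fix a good $\omega$. Let $p_j$ be the acceptance probability when the consecutive blocks of $K^j$ symbols are filled by independent copies of $G_j$. Then $p_0=p$, and $p_r$ is the acceptance probability under $G_r$.

To compare $p_j$ with $p_{j+1}$, divide the input into blocks of $K^{j+1}$ symbols. There are at most $K^{r-1}\le n$ of them. Composed with $G_j$, each block is a width-$w$ program of length $K$ on $\ell_j$-bit symbols. This program receives a uniform input in the definition of $p_j$, and the output of $\Gamma^\omega_{\ell_j}$ in the definition of $p_{j+1}$. In both cases, different blocks receive independent inputs.

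These programs depend on $\omega$, but a good $\omega$ works for every program. By Theorem 6 and (13), the two sequences of block transition matrices satisfy the hypothesis of Lemma 12. Summing its conclusion over $j$ gives

$$\left|\ln\frac{p_r+1/n}{p+1/n}\right|\le4r\gamma V_w\le\epsilon/4.$$

Hence $|p_r-p|\le(\epsilon/2)(p+1/n)$. Finally, $\omega$ fails to be good with probability at most $2^{-L}\le\epsilon/(2n)$. □

We record two cases for programs that read single bits.

**Corollary 13** (i) For all constants $w\ge2$ and $c\ge1$, there is an indexible generator with seed length $O(\log^2n/\log\log n)$ that preserves the acceptance probability $p$ of every width-$w$ program of length $n$ to within $(p+n^{-c})/\log^cn$. In particular, for large $n$, its range hits every such program with $p\ge n^{-c}$.

(ii) If $w$ and $\log(1/\epsilon)$ are both $(\log n)^{o(1)}$, then error $\epsilon$ can be achieved with seed length $o(\log^2n)$.

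**Proof:** For (i), apply Theorem 10 with length $\lceil n^c\rceil$ and error parameter $1/\log^cn$, and keep the first $n$ bits. For (ii), apply it with error parameter $\epsilon/2$. □

## A Proof of Lemma 11

We use induction on $w$. For $w=1$ the sum is zero. Let $w\ge2$, and take the state set to be $[w]$ at every time, adding unreachable states if necessary.

*Random maps.* Let $P_i$ be the transition matrices, and choose independent uniform numbers $\xi_i\in(0,1]$. Define $\phi_i(a)$ to be the least $b$ with $\sum_{b'\le b}P_i(a,b')\ge\xi_i$. We may assume that $Y_i=\phi_i(Y_{i-1})$. Then $(H_i)$ is a martingale with respect to the maps $\phi_i$.

Each value $\phi_i(a)$ is nondecreasing in $\xi_i$, and all permutations of $[w]$ have the same sum of values. Hence at most one possible value of $\phi_i$ is a permutation. Say that step $i$ *collapses* if $\phi_i$ is not a permutation, and let $c_i$ be the probability of this event.

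Given the past, $H_i-H_{i-1}$ has mean zero, and it takes a single value when step $i$ does not collapse. Therefore

$$\mathbf E|H_i-H_{i-1}|\le2\,\mathbf E\big(|H_i-H_{i-1}|\cdot\mathbf 1[\text{step }i\text{ collapses}]\big). \tag{14}$$

*From steps to segments.* Put $\Lambda=3\log n$. Divide the steps into consecutive segments, ending a segment as soon as its $c_i$ sum to at least $\Lambda$. Every segment has sum below $\Lambda+1$. Every segment except possibly the last has sum at least $\Lambda$.

For a segment $I=\{j+1,\ldots,k\}$, let $N_I$ be its number of collapses, and put

$$D_I=\max_{i\in I}|H_i-H_j|,\qquad e_I=\mathbf E|H_k-H_j|.$$

With $R=6(\Lambda+1)$, Chernoff's bound gives $\Pr(N_I\ge R)\le2^{-R}$. Doob's inequality gives $\Pr(D_I\ge u)\le e_I/u$. Since $D_I\le1$, integration yields $\mathbf ED_I\le n^{-2}+2e_I\ln n$. By (14),

$$\sum_{i\in I}\mathbf E|H_i-H_{i-1}|\le4\,\mathbf E(N_ID_I)\le4R\big(n^{-2}+2e_I\ln n\big)+4n2^{-R}.$$

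There are at most $n$ segments. So, for an absolute constant $c$,

$$\sum_{i=1}^m\mathbf E|H_i-H_{i-1}|\le c\log^2n\cdot\Big(\frac1n+\sum_Ie_I\Big). \tag{15}$$

*Reducing the width.* Select either all the odd-numbered segments or all the even-numbered ones, and suppose the selection is nonempty. Let $\Phi$ be the collection of maps in the unselected segments. Put

$$H_i'=\mathbf E\big(f(Y_m)\mid\phi_1,\ldots,\phi_i,\Phi\big).$$

For a selected segment $I=\{j+1,\ldots,k\}$, independence of the maps gives $H_k-H_j=\mathbf E(H_k'-H_j'\mid\phi_1,\ldots,\phi_k)$. Thus $e_I\le\mathbf E|H_k'-H_j'|$.

Let $j_1<\cdots<j_l$ be the times at which the selected segments begin. Given $\Phi$, the states $Y_{j_1},\ldots,Y_{j_l}$ form a Markov chain with a fixed initial state. The values $H'_{j_1},\ldots,H'_{j_l}$ form its martingale for a $[0,1]$-valued function of $Y_{j_l}$. The process $H'$ does not change during an unselected segment. So the increments of this martingale are the increments of $H'$ across the selected segments other than the last.

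A segment lying between two selected segments has no collapse with probability at most $e^{-\Lambda}\le n^{-3}$. Hence, except with probability $n^{-2}$ over $\Phi$, all such segments contain a collapse. In that case the composed map of each has at most $w-1$ values, and our new chain has at most $w-1$ states at each time.

Apply the induction hypothesis to these values of $\Phi$, and use $\mathbf EH'_{j_1}=H_0$. The exceptional values contribute at most $n\cdot n^{-2}$. The last selected segment has $e_I\le2H_0$, because the $H_i$ are nonnegative with mean $H_0$. Therefore

$$\sum_{I\text{ selected}}e_I\le V_{w-1}(H_0+1/n)+1/n+2H_0\le(V_{w-1}+2)(H_0+1/n).$$

Add the bounds for the two selections and substitute in (15). Since $V_{w-1}\ge1$, we obtain

$$\sum_{i=1}^m\mathbf E|H_i-H_{i-1}|\le7c\log^2n\cdot V_{w-1}\,(H_0+1/n).$$

This is at most $V_w(H_0+1/n)$ when $C^2\ge7c$. □
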